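# The Price of Preference: An Area Law for Compression Certificates and the Optimality of Pick-to-Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Pick-to-Learn (P2L) turns a learning algorithm into a preferent compression scheme and certifies its risk through the number of examples it retains. We determine how small this number can be made, by P2L or by any other method. Consider classification problems that can be learned with at most $d$ leave-one-out errors, with $N_0$ examples for pretraining and $N$ for compression. For all $d$, $N_0$ and $N$, the minimax expected size of a preferent compression is

$$\Theta\Big(d\ln\Big(1+\frac{N}{N_0+d}\Big)\Big),$$

the area under the learning curve between $N_0$ and $N_0+N$. An instance of P2L attains this value. The lower bound covers randomized schemes with arbitrary output classifiers. It holds on a problem that has an ordinary compression scheme of size $d$ and a stable one, in the sense of Hanneke and Kontorovich, of size $2d$. Thus enforcing preference can cost the entire logarithm that preference removes from the generalization bound. For P2L itself, the lower bound already holds for linear classifiers.

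## 1 Introduction

A classifier that fits $N$ examples and can be reconstructed from $k$ of them has risk $O(k\ln(N/k)/N)$ (Littlestone & Warmuth, 1986). The logarithm disappears if the compression is *preferent*, meaning that deleting unselected examples leaves the selection unchanged (Bousquet et al., 2020; Campi & Garatti, 2023). Few algorithms have this property, but Paccagnan, Campi and Garatti (2023) showed that any algorithm can be given it. Their meta-algorithm P2L picks examples one at a time, retrains, and stops when the remaining examples are handled correctly.

That work leaves one question open. The conversion from compression size to certificate is tight (Paccagnan & Tirlea, 2026). However, it bounds the probability that the compression changes, which may greatly exceed the risk. Paccagnan et al. identify this gap as their only source of conservatism. They reduce it by pretraining on part of the data, and they propose better selection rules, including set-valued ones, as a way forward. Can some rule, or an entirely different meta-algorithm, close the gap?

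In general none can, and we determine the order of the loss. Suppose a learning algorithm makes at most $d$ leave-one-out errors on every admissible dataset, so that its expected risk after $t$ examples is $O(d/(t+d))$. A certificate of this order would require retaining about $N$ times the *final value* of the curve. We prove that the minimax size is instead the *area* under it:

$$\Lambda=\int_{N_0}^{N_0+N}\frac{d}{t+d}\,\mathrm dt=d\ln(1+\nu),\qquad \nu=\frac{N}{N_0+d}. \tag{1}$$

This has three consequences.

1. P2L is minimax optimal, up to a constant, among all preferent schemes.
2. Certificates of the optimal order require a constant fraction of the data for pretraining, once the dataset is much larger than $d$.
3. The two definitions of stable compression in use are inequivalent. One asks that deletions preserve the selected set (see Attias et al., 2024), and coincides with preference. The other asks only that they preserve the classifier (Hanneke & Kontorovich, 2021). On one problem, the second needs two examples, while the first needs about $N/3$ in the worst case.

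The closest earlier lower bounds are of two kinds. Alon et al. (2022) and Pabbaraju (2024) give learnable partial and multiclass problems with no bounded compression of any kind. There the obstacle is compression itself, whereas our problem compresses to one example when $d=1$. More recently, a finite class of VC dimension $d$ was shown to need stable compression of size $\Omega(d^2)$ (arXiv:2612.23478). An exponential separation between stable and unrestricted compression has also been announced, which we know only through its citation in arXiv:2612.44200. Our bound concerns growth with the sample size on a fixed problem. It holds on i.i.d. data, allows randomization and pretraining, and is matched for all parameter values.

Our upper bound builds on compression by boosting (Freund, 1995; for a randomized version, da Cunha et al., 2025) and on the reweighting of Clarkson (1995). The additional work is to run boosting inside P2L and to reduce the number of rounds to $O(\ln(2+\nu))$ by pretraining.

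**Structure of the paper.** Section 2 gives the definitions, Section 3 the optimal instance of P2L, and Section 4 the main results. Section 5 describes the hard problem, and Section 6 treats linear classifiers. The remaining proofs are in the appendices.

## 2 Mathematical Preliminaries

An example is a pair $z=(x,y)$. A *problem* is a family of finite sets of examples, called *admissible*, that is closed under taking subsets. A multiset is admissible if its underlying set is. A distribution is admissible if its i.i.d. samples are admissible almost surely. This covers realizable learning with total, partial and multiclass concept classes. All maps are assumed measurable.

**Definition 2.1 (Leave-one-out number).** An algorithm $L$ from multisets to classifiers has leave-one-out number at most $d$ if, for every admissible multiset $S=\{z_1,\dots,z_m\}$, there are at most $d$ indices $i$ such that $L(S\setminus\{z_i\})$ misclassifies $z_i$.

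By exchangeability, such an algorithm has expected risk at most $d/(t+1)$ after $t$ examples. Every binary problem of VC dimension $d$ has such an algorithm, the one-inclusion predictor (Haussler et al., 1994; for partial classes, Alon et al., 2022).

We observe independent i.i.d. samples $D_0$ and $D$, of sizes $N_0\ge0$ and $N\ge1$. Each example in $D$ carries an independent uniform *tag* in $[0,1]$, so we regard $D$ as a set. Since a scheme may sort by tags, order-dependent schemes are included.

**Definition 2.2 (Preferent scheme).** A scheme consists of a compression map $\mathsf c$, with $\mathsf c(D)\subseteq D$, and a map $\rho$ from compressed sets to arbitrary classifiers. Both may depend on $D_0$, on the parameters $d,N_0,N$, and on a random seed. The scheme is *preferent* if the following hold for every finite $D$ with $D_0\cup D$ admissible:

- *Preference:* if $\mathsf c(D)\subseteq D'\subseteq D$, then $\mathsf c(D')=\mathsf c(D)$.
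- *Coherence:* $\rho(\mathsf c(D))$ is correct on every example of $D\setminus\mathsf c(D)$.

We write $T=\mathsf c(D)$. The classifier may err on $T$. We reserve the word *stable* for the weaker requirement that $\rho(\mathsf c(D'))=\rho(\mathsf c(D))$ whenever $\mathsf c(D)\subseteq D'\subseteq D$.

In P2L, each hypothesis $h$ specifies a total order on the examples and a symbol $\mathtt{Stop}$. For classification, every misclassified example must lie above $\mathtt{Stop}$. While some unpicked example of $D$ lies above $\mathtt{Stop}$, P2L picks the largest one and computes a new hypothesis from the list of picks.

Paccagnan et al. (2023, Lemma A.6 and Theorem 4.2) prove that this scheme is preferent and that, with probability at least $1-\delta$, its risk is at most an explicit quantity $\bar\varepsilon(|T|,\delta)$. We need only the estimate

$$\frac kN\le\bar\varepsilon(k,\delta)\le\frac{6k+4\ln(16/\delta)}{N}, \tag{2}$$

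which is checked in Appendix A.4.

## 3 An Optimal Instance of P2L

Let $L$ have leave-one-out number at most $d$. If $\nu\le1$, we keep the classifier $L(D_0)$ fixed and pick its errors.

If $\nu>1$, set $\tau=\lceil9\ln(2+\nu)\rceil$ and take disjoint parts $D_{0,1},\dots,D_{0,\tau}$ of $D_0$, each of size $\lfloor N_0/\tau\rfloor$. From the tag of each example $z$, extract independent standard exponential variables $e_{t,j}(z)$. Ties below are broken by a fixed total order, and division by zero gives $+\infty$.

**Algorithm 1** (P2L with pretrained voters)

1. Set $T=\emptyset$ and $w_0\equiv0$.
2. For $t=1,\dots,\tau$:
   - Start with the empty multiset $Q_t$.
   - For $j=1,\dots,4d$, add to $T$ the example of $D\setminus T$ with the smallest ratio $e_{t,j}(z)/w_{t-1}(z)$. Then add to $Q_t$ the example of $T$ with the smallest such ratio, provided it is finite.
   - Train $g_t=L(D_{0,t}\cup Q_t)$.
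   - Set $w_t(z)=2^{c_t(z)}-1$, where $c_t(z)$ counts the errors of $g_1,\dots,g_t$ on $z$.
3. Let $h$ be the plurality vote of $g_1,\dots,g_\tau$. Pick the remaining examples that $h$ misclassifies, and return $h$ and $T$.

This is an instance of P2L whose hypothesis records the list of picks. That list, together with $D_0$, determines the current ratio and hence the order. In step 2 every example is placed above $\mathtt{Stop}$, so the algorithm stops there only if $T=D$. In step 3 exactly the errors of $h$ are above $\mathtt{Stop}$.

An example has weight zero until some voter errs on it. Every voter benefits from pretraining, so few examples acquire weight, and the number of rounds depends only on $\nu$.

## 4 Compression Size and Main Result

**Theorem 4.1 (Area law).** *Let $d,N\ge1$ and $N_0\ge0$ be integers, and let $\Lambda$ be as in (1).*

*(a) If $L$ has leave-one-out number at most $d$, the instance of P2L in Section 3 satisfies $\mathbb E|T|\le320\,\Lambda$ under every admissible distribution.*

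*(b) There is a binary problem $\mathcal G_d$, independent of $N$ and $N_0$, that has VC dimension $d$, a consistent compression scheme of size $d$, and a consistent stable compression scheme of size $2d$. Every preferent scheme for $\mathcal G_d$ satisfies*

$$\mathbb E|T|\ge\Lambda/72$$

*under some finitely supported admissible distribution.*

The proof is in Section 5 and Appendices A.1 and A.2. By (2), the minimax expected certificate is of order $\Lambda/N$, apart from the confidence term.

Without pretraining, and for $N\ge 2d$, this order is $d\ln(N/d)/N$. The classical compression bound already gives that rate on $\mathcal G_d$. Making the scheme preferent therefore gains at most a constant factor, however it is done. Yet the risk $d/(N+1)$ is attainable.

Now let a total of $m$ examples be split so that $N_0=\alpha m\ge d$. Then

$$\frac{\Lambda}{N}\asymp\frac dm\cdot\frac{\ln(1/\alpha)}{1-\alpha}.$$

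This has the optimal order $d/m$ exactly when $\alpha$ is bounded away from zero. The confidence term in (2) penalizes $\alpha$ near one. These worst-case conclusions agree with the experiments of Paccagnan et al., whose best pretraining fractions were $0.5$ and $0.3$.

On worst-case datasets, the separation between stability and preference becomes linear.

**Theorem 4.2 (Stability does not imply preference).** *The problem $\mathcal G_1$ has a stable compression scheme of size $2$. For every $k\ge1$, every deterministic preferent scheme for $\mathcal G_1$ without pretraining retains more than $k$ examples of some admissible dataset of size at most $3k$.*

## 5 Application to Threshold Graphs

For each $n$, let $V_n=\{1,\dots,n\}\times\{0,1\}^n$. Join $(i,a)$ to $(j,b)$ when $i\ne j$ and $a_j\ne b_i$. Let $V$ be the disjoint union of these graphs.

In $\mathcal G_1$, the instances are the vertices of $V$. A set of distinct labeled vertices is admissible if it can be listed as $(v_1,y_1),\dots,(v_m,y_m)$ so that

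$$v_r\text{ is adjacent to }v_s\iff y_s=1\qquad\text{for all }r<s. \tag{3}$$

These are the threshold graphs of Chvátal and Hammer (1977). The problem is a restriction of the clique versus independent set problem of Yannakakis (1991), which also underlies the construction of Alon et al. (2022). The problem $\mathcal G_d$ consists of $d$ disjoint copies of $\mathcal G_1$, with (3) required within each copy. It suffices to check its three properties for one copy.

**VC dimension.** One vertex can take either label. Two adjacent vertices cannot both have label $0$, and two non-adjacent vertices cannot both have label $1$. The VC dimension is therefore $1$.

**Compression.** For $z=(v,y)$, let $h_z$ predict $y$ at $v$, and elsewhere predict $1$ exactly on the neighbors of $v$. In a list satisfying (3), $h_{z_r}$ is correct on $z_r$ and all later examples. It predicts $y_r$ on all earlier ones. Hence $h_{z_r}$ fits the whole list exactly when $z_r$ belongs to the first run of equal labels. Any such example is a compression of size $1$.

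**Stability.** Fix an enumeration of all examples. Retain the least example $a$ of the first run and, if there is a second run, its least example $b$. Both runs are determined by the dataset, by the preceding paragraph. Reconstruct $h_a$. We can tell $a$ from $b$ because $h_a$ is correct on $b$, while $h_b$ errs on $a$. In any subset containing the retained examples, the first run contains $a$ and lies within the original first run. The classifier is thus still $h_a$.

This scheme is not preferent. Deleting the third run merges the second and fourth runs, which can change $b$. To protect $b$, a scheme needs another witness further down the list, and that witness needs one in turn. Appendix A.2 shows that no scheme escapes this regress: it must retain an example at a constant fraction of all scales, on average.

**Remark 5.1 (A total class).** Following Pabbaraju (2024), extend each admissible set to all instances by assigning, outside that set, a new label unique to it. This gives a total multiclass problem. Any example with a new label identifies the concept, so both compression schemes extend. The lower bound holds unchanged.

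## 6 Application to Linear Classifiers

Paccagnan et al. observe that P2L wrapped around a support vector machine retains few examples beyond the support vectors. For separable data in $\mathbb R^{4d}$, that classifier is determined by at most $4d+1$ examples. Nevertheless, no choice of inner algorithm and order lets P2L always match this size.

**Theorem 6.1.** *For every instance of P2L for classification in $\mathbb R^{4d}$, possibly randomized and pretrained, there is a linearly separable distribution under which $\mathbb E|T|\ge\Lambda/90$.*

The proof, in Appendix B, is modeled on the recursive constructions that separate self-directed learning from the VC dimension (Ben-David et al., 1995). Together with Theorem 4.1(a), it shows that the area law also gives the optimal size of P2L for linear classifiers.

## 7 Conclusions, Limitations and Future Research

The conservatism of P2L is, in the minimax sense, the cost of preference itself. No preferent meta-algorithm improves on it by more than a constant factor, and (1) quantifies how much pretraining helps.

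**Scope.** The lower bound for all preferent schemes uses a partial class, or a total class with infinitely many labels. For total binary classes, we prove the area law only for P2L. The upper bound requires admissible data, random tags and voting. We have not optimized the constants.

**Beyond preference.** On $\mathcal G_d$, the stable scheme of Section 5 yields a certificate of order $(d+\ln(1/\delta))/N$ without pretraining, by the bound of Hanneke and Kontorovich (2021). A meta-algorithm that preserves the classifier while allowing its witnesses to change can therefore beat every preferent one on this problem. Designing a general method of that kind remains open.

# Appendix

## A Proofs of Theorems 4.1 and 4.2

### A.1 The upper bound

If $\nu\le1$, the expected number of errors of $L(D_0)$ on $D$ is at most

$$N\min\{1,d/(N_0+1)\}\le2d\nu\le3\Lambda.$$

Let $\nu>1$. We show that $\mathbb E|T|\le20d\tau$. This is immediate if $N\le4d\tau$, so assume $N>4d\tau$.

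After each pick in step 2, the minimizer of the current ratio over all of $D$ lies in $T$. Thus each entry of $Q_t$, which we call a *draw*, minimizes its ratio over $D$. This description defines the draws and the voters for a dataset of any size.

Let $W_t=\sum_{z\in D}w_t(z)$. Then

$$W_t=W_{t-1}+\sum_{z\in D}w_{t-1}(z)\mathbf 1\{g_t\text{ errs on }z\}+\sum_{z\in D}\mathbf 1\{g_t\text{ errs on }z\}. \tag{4}$$

*The first sum.* Condition on $D_0$, the untagged examples of $D$, and the exponential variables of earlier rounds. If $W_{t-1}=0$, the sum vanishes. Otherwise $Q_t$ consists of $4d$ independent draws with probabilities $w_{t-1}/W_{t-1}$. Add one more independent draw from this law. Exchangeability and Definition 2.1 show that $g_t$ errs on it with probability at most $d/(4d+1)$. The first sum therefore has conditional expectation at most $W_{t-1}/4$.

*The second sum.* At most $4d\tau$ examples are ever drawn. If $z\in D$ is not drawn in the first $t$ rounds, deleting it changes none of those draws. In that case $g_t$ equals the voter $g_t^{-z}$ computed from $D\setminus\{z\}$.

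The draws used to train $g_t^{-z}$ are independent of $z$ and $D_{0,t}$. Conditional on those draws, $z$ and the examples of $D_{0,t}$ are i.i.d. Hence $g_t^{-z}$ errs on $z$ with probability at most $d/(\lfloor N_0/\tau\rfloor+1)$. The second sum has expectation at most

$$4d\tau+N\min\Big\{1,\frac{d}{\lfloor N_0/\tau\rfloor+1}\Big\}\le2d\tau(2+\nu)=:b.$$

Equation (4) now gives $\mathbb EW_t\le\frac54\mathbb EW_{t-1}+b$, so $\mathbb EW_\tau\le4b(5/4)^\tau$.

If the plurality vote errs on $z$, at least $\tau/2$ voters do, and $w_\tau(z)\ge2^{\tau/2}-1\ge2^{\tau/2-1}$. The expected number of picks in step 3 is therefore at most

$$8b\Big(\frac5{4\sqrt2}\Big)^\tau\le8b\,e^{-\tau/9}\le16d\tau.$$

Step 2 makes $4d\tau$ picks. Finally, $\tau\le16\ln(1+\nu)$ for $\nu>1$, so $\mathbb E|T|\le20d\tau\le320\Lambda$. $\square$

### A.2 The lower bound

We construct a random admissible distribution, independent of the scheme, and bound the average of $\mathbb E|T|$ over it. Fix $n\ge100(N_0+N)^2$.

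For a graph $\Gamma$ with at most $n$ vertices, define a random embedding $r\mapsto v_r=(i_r,a^r)$ into $V_n$ as follows. Choose distinct indices $i_r$ uniformly. For each pair $r\ne s$, choose the bits $a^r_{i_s}$ and $a^s_{i_r}$ uniformly, subject to their being different exactly when $rs$ is an edge. These choices are independent across pairs, and all other bits are independent and fair. Call the resulting law $U_\Gamma$.

**Lemma A.1.** *The law $U_\Gamma$ is invariant under automorphisms of $\Gamma$. Its restriction to a vertex subset $I$ is $U_{\Gamma[I]}$, where $\Gamma[I]$ is the induced graph.*

*Proof.* The first claim follows from the definition. For the second, the retained indices are still uniform and distinct. If only one vertex of a pair is retained, its bit is fair and independent of all other retained bits. $\square$

Independently in each of the $d$ copies, draw $n$ independent fair labels. Form the graph on positions $1,\dots,n$ prescribed by (3), and embed it as above. Let $P$ be uniform on the resulting $dn$ examples. This distribution is admissible.

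To sample from $P$, draw a uniform copy and a uniform position. The event $\mathcal E$ that all $N_0+N$ sampled positions are distinct has probability at least $0.99$.

Fix one copy. Condition on the sampled copies and positions, assuming $\mathcal E$ holds. Condition also on the seed and on all data in the other copies. List the sampled examples of the fixed copy by increasing position as $z_1,\dots,z_M$, including the pretraining examples. Their labels are independent and fair, and their tags are independent. By Lemma A.1, given the labels, their instances have law $U_\Gamma$ for the graph $\Gamma$ prescribed by (3).

Let $K$ be the number of examples before the first pretraining example in this list, with $K=M$ if there is none. The conditioning fixes $K$. Put

$$J=\{r\le K:z_r\in T\}.$$

The next two lemmas refer to this conditional law.

**Lemma A.2 (An early example must be retained).** *For $1\le r\le K$, we have $\mathbb P\{J\cap[1,r]=\emptyset\}\le2^{-r}$.*

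*Proof.* Let $h'=\rho(\mathsf c(D\setminus\{z_1,\dots,z_r\}))$. This classifier is a function of $z_{r+1},\dots,z_M$. If $J\cap[1,r]=\emptyset$, preference gives $h'=\rho(T)$, and coherence makes $h'$ correct on $z_1,\dots,z_r$.

The graph induced on $\{i,\dots,M\}$ does not depend on $y_i$. By Lemma A.1, $y_i$ is therefore fair conditional on $v_i$ and $z_{i+1},\dots,z_M$. Reveal $z_r,z_{r-1},\dots,z_1$ in that order. At each step $h'$ is correct with conditional probability $1/2$. $\square$

**Lemma A.3 (A retained example needs a witness).** *For $1\le r\le s\le K$,*

$$\mathbb P\{J\cap[r,s]=\{r\}\}\le\frac2{s-r+1}.$$

*Proof.* Condition further on the labels. Let $I=\{i\in[r,s]:y_i=y_r\}$. Obtain $D'$ from $D$ by deleting the examples with indices in $[r,s]\setminus I$.

Every permutation of $I$ is an automorphism of the graph on the remaining indices. Indeed, by (3):

- edges within $I$, and between $I$ and indices below $r$, are determined by the common label $y_r$;
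- edges between $I$ and an index $j>s$ are determined by $y_j$.

These permutations fix all pretraining examples. By Lemma A.1, they preserve the joint law of the remaining examples. Since $\mathsf c$ sees $D'$ only as a set, the disjoint events

$$F_i=\big\{\mathsf c(D')\cap\{z_j:j\in I\}=\{z_i\}\big\},\qquad i\in I,$$

have equal probability. Each thus has probability at most $1/|I|$.

If $J\cap[r,s]=\{r\}$, then $T\subseteq D'\subseteq D$. Preference gives $\mathsf c(D')=T$, so $F_r$ occurs. Finally, $|I|-1$ is binomial with parameters $s-r$ and $1/2$, which gives $\mathbb E[1/|I|]\le2/(s-r+1)$. $\square$

*Counting scales.* Let $q\ge1$ be an integer with $9q\le K$. If $J$ misses $(q,9q]$, then either it misses $[1,q]$, or $J\cap[r,9q]=\{r\}$ for some $r\le q$. Hence

$$\mathbb P\{J\cap(q,9q]=\emptyset\}\le2^{-q}+q\cdot\frac2{8q}\le\frac34.$$

Lemma A.2 also gives $\mathbb P\{1\in J\}\ge1/2$. At least $\log_9(1+K)$ of the disjoint blocks $\{1\},(1,9],(9,81],\dots$ lie within $[1,K]$. Therefore, conditionally,

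$$\mathbb E|J|\ge\tfrac14\log_9(1+K). \tag{5}$$

*The size of $K$.* Given $\mathcal E$, the sampled copies are independent and uniform, and the relative order of the positions is uniform and independent of them. We may therefore generate that order using independent uniform heights in $[0,1]$.

Put $p=1/(2(N_0+d))$. Call an example *early* if it belongs to the fixed copy and has height at most $pd$. Each example is early with probability $p$. With probability at least $1-N_0p\ge1/2$, no pretraining example is early. On that event $K\ge B$, where the number $B$ of early examples in $D$ is an independent $\mathrm{Bin}(N,p)$ variable. Its mean is $\mu=\nu/2$.

The function $f(t)=\ln(1+t)/t=\int_0^1(1+st)^{-1}\,\mathrm ds$ is convex and decreasing. With $B'\sim\mathrm{Bin}(N-1,p)$, Jensen's inequality gives

$$\mathbb E\ln(1+B)=\mu\,\mathbb Ef(1+B')\ge\mu f(1+\mu)\ge\tfrac14\ln(1+2\mu).$$

For the last inequality, use $f(1+\mu)\ge f(2)>1/2$ when $\mu\le1$. When $\mu\ge1$, use $\mu f(1+\mu)\ge\frac12\ln(2+\mu)$.

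Thus $\mathbb E[\ln(1+K)\mid\mathcal E]\ge\frac18\ln(1+\nu)$. Summing (5) over the copies yields

$$\mathbb E|T|\ge\frac{0.99}{32\ln9}\,d\ln(1+\nu)\ge\frac\Lambda{72}.$$

Some realization of $P$ attains at least this average. $\square$

### A.3 Proof of Theorem 4.2

Section 5 gives the stable scheme. Suppose a preferent scheme retains at most $k$ examples of every admissible dataset of size at most $3k$. We extend it to a preferent scheme of size at most $k$ on all admissible datasets. This contradicts Theorem 4.1(b) for large $N$.

Call $B\subseteq S$ a *winner* of $S$ if $|B|\le k$ and $\mathsf c(B\cup C)=B$ for every $C\subseteq S$ with $|C|\le k$. Two winners $B,B'$ both equal $\mathsf c(B\cup B')$, so a winner is unique. A winner of $S$ is also a winner of every subset of $S$ containing it.

We prove existence by induction on $|S|$. If $|S|\le3k$, preference shows that $\mathsf c(S)$ is a winner. Otherwise, let $B_z$ be the winner of $S\setminus\{z\}$ for each $z\in S$. By averaging, some $z$ belongs to at most $k$ of these sets. At least $|S|-1-2k\ge k$ other examples $z'$ then satisfy both $z\notin B_{z'}$ and $z'\notin B_z$.

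For each such $z'$, both $B_z$ and $B_{z'}$ are winners of $S\setminus\{z,z'\}$, so they are equal. Thus $B_z$ is the winner of $S\setminus\{z'\}$ for at least $k+1$ choices of $z'$, counting $z$ itself. Any $C$ of size at most $k$ omits one of them. Hence $B_z$ is a winner of $S$.

The map sending $S$ to its winner $B$ satisfies preference. For $z\in S\setminus B$, we have $\mathsf c(B\cup\{z\})=B$, so $\rho(B)$ is correct on $z$. It therefore satisfies coherence as well. $\square$

### A.4 From compression size to certificates

By definition, $\bar\varepsilon(N,\delta)=1$. For $k<N$, $\bar\varepsilon(k,\delta)$ solves $\Psi_{k,\delta}(\varepsilon)=1$ in $[k/N,1]$, which gives the lower bound in (2). The function $\Psi_{k,\delta}(\varepsilon)$ is the sum of a nonnegative term and

$$\frac{\delta}{2N}\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{-(N-m)}.$$

The upper bound in (2) is trivial if $N<4$ or $k>N/4$. Otherwise at least $N/8$ integers $m$ lie in $[N/2,3N/4]$. Each corresponding summand is at least $4^{-k}e^{\varepsilon N/4}$. Hence $1\ge(\delta/16)4^{-k}e^{\bar\varepsilon N/4}$, which proves (2).

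## B Proof of Theorem 6.1

Let $\sigma$ be the permutation $(2,4,1,3)$. For $\xi\in\{1,2,3,4\}^{\mathbb N}$, define

$$a(\xi)=\sum_{\ell\ge1}\xi_\ell5^{-\ell},\qquad b(\xi)=\sum_{\ell\ge1}\sigma(\xi_\ell)5^{-\ell}.$$

Given a target sequence $\beta$, assign label $1$ to $\xi$ exactly when

$$(a(\xi)-a(\beta))(b(\xi)-b(\beta))>0.$$

This is a linear classifier in the features $(1,a,b,ab)$.

If $\xi$ and $\beta$ first differ at digit $\ell$, the label is determined by the sign of $(\xi_\ell-\beta_\ell)(\sigma(\xi_\ell)-\sigma(\beta_\ell))$. Indeed, later digits contribute at most $\frac34 5^{-\ell}$ to either difference. Inspection of $\sigma$ shows that, for every value of $\xi_\ell$, each sign is produced by some $\beta_\ell\ne\xi_\ell$.

Place $d$ copies in orthogonal blocks of $\mathbb R^{4d}$, with independent uniform targets. Each instance has a uniform copy and independent uniform digits. Fix one copy, with target $\beta$. Condition on all instances, the tags, the seed and the other targets.

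Let $C_\ell$ be the set of instances in this copy that agree with $\beta$ on the first $\ell-1$ digits. Call level $\ell$ *active* if $C_\ell$ contains an instance of $D$ and none of $D_0$. The digits $\beta_1,\dots,\beta_{\ell-1}$ determine whether the level is active, and they determine every label outside $C_\ell$. Condition on these digits and suppose the level is active.

Form an auxiliary dataset from $D$ by including both labeled versions of each of its instances in $C_\ell$. Run P2L on this dataset until it first picks an example $(\xi,y)$ from $C_\ell$. Such a pick must occur, because one version of every instance is misclassified and so lies above $\mathtt{Stop}$. The conditioning determines this run.

With probability at least $1/4$, the next digit $\beta_\ell$ differs from $\xi_\ell$ and gives $\xi$ the label $y$. In that case the true dataset is a subset of the auxiliary one and contains every pick up to and including $(\xi,y)$. The true run therefore makes the same picks. Thus $T$ contains an example that first differs from $\beta$ at digit $\ell$.

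These examples are distinct for different levels and copies. Consequently,

$$\mathbb E|T|\ge\frac d4\sum_{\ell\ge1}(1-p_\ell)^{N_0}\big(1-(1-p_\ell)^N\big),\qquad p_\ell=\frac{4^{1-\ell}}d.$$

Let $\ell_0$ be the first level with $p_{\ell_0}\le1/(2(N_0+d))$. Then $p_{\ell_0}>1/(8(N_0+d))$. Put $t=\nu/8$. Since $1-e^{-u}\ge u/(1+u)$, the summand at level $\ell_0+j$ is at least $\frac12\,t4^{-j}/(1+t4^{-j})$. It follows that

$$\mathbb E|T|\ge\frac d8\int_0^\infty\frac{t4^{-s}}{1+t4^{-s}}\,\mathrm ds=\frac{d\ln(1+\nu/8)}{8\ln4}\ge\frac{\Lambda}{64\ln4}\ge\frac\Lambda{90}.$$

Some choice of targets attains at least this average. $\square$
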